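# Nearly Perfect Linear Classifiers Are Abundant Exactly When o(n) Random Projections Interpolate

Claude

*Autonomous unpublished manuscript*

## Abstract

Theisen, Klusowski and Mahoney observed that most classifiers fitting a training set can have small test error even when the worst of them fails completely. We determine how far this phenomenon extends, for linear classifiers on arbitrary features, arbitrary i.i.d. data, and uniformly distributed weights. The answer depends on the statistical dimension $\delta$ of the cone generated by the $n$ signed training examples. Our main result is a lower bound. For fixed $\kappa>0$, outside an event of exponentially small probability, $\delta\ge\kappa n$ forces all but an exponentially small fraction of interpolators to have test error above $e^{-C/\kappa}$, where $C$ is a universal constant. No label noise is needed. Conversely, the expected test error of a random interpolator is $O(\mathbb E\,\delta/n)$. Linearly separable examples show that both bounds are optimal apart from their constants. It follows that interpolators with vanishing test error are abundant if and only if the training set can be fit using $o(n)$ Gaussian projections of the features. The lower bound rests on a geometric inequality: if $M$ halfspaces define a solid cone whose polar has statistical dimension proportional to $M$, then deleting a random half of them increases its solid angle by a factor exponential in $M$, with high probability.

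## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the resulting classifiers can behave very differently on new data. Theisen, Klusowski and Mahoney [TKM21] proposed to study all of them at once, through the function

$$
R_n(\varepsilon)=\text{the fraction of interpolating classifiers whose test error is at most }\varepsilon .
$$

For linear and random feature models, their experiments show $R_n$ rising to nearly one at a small value $\varepsilon^*$, although some interpolators misclassify almost every test point. They proved a corresponding result for equicorrelated data, where $\varepsilon^*\to0$. In the other direction, they showed for a Gaussian model that $\varepsilon^*$ is at least the Bayes error. This leaves open which problems have an abundance of good classifiers, especially when the Bayes error is zero.

One line of work gives sufficient conditions. Bayesian and PAC-Bayesian arguments bound the error of a random interpolator when the set of interpolators has large volume [HKS94, McA99, BHN+24]. Large volume is not necessary, however. In the plane the volume can be arbitrarily small while every interpolator generalizes. Minimax lower bounds [EHKV89] do not supply a converse either, since they concern one specially chosen distribution.

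A second line of work, going back to statistical physics [SST92], computes the typical error in specific models. The closest result to ours is due to Chen and El Alaoui [CE26]. For isotropic Gaussian mixture and logistic models with constant signal-to-noise ratio, they prove a large deviation principle for a random interpolator, and find that good interpolators are exponentially rare. Their formulas are exact, but they rely on the Gaussian structure of the features.

Here we give a condition that is both necessary and sufficient, for every distribution and every feature map. It is expressed through the statistical dimension $\delta$ [ALMT14] of the cone generated by the signed training examples. Up to $O(\sqrt n)$, this is the number of random projections of the features needed to fit the data. Thresholds of this kind have been measured for neural networks under the name *intrinsic dimension* [LFLY18], and were related to Gaussian width in [LFBG22]. We establish the following.

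1. **Good classifiers are rare when $\delta$ is proportional to $n$.** If $\delta\ge\kappa n$ for a fixed $\kappa>0$, then with high probability only an exponentially small fraction of interpolators have error at most $e^{-C/\kappa}$.
2. **This is the only obstruction.** Almost all interpolators have vanishing error if and only if $\delta/n\to0$ in probability.
3. **The rates cannot be improved.** When $\delta/n\to\kappa>0$, any limiting error $\varepsilon^*$ lies between $e^{-C/\kappa}$ and $C\kappa$. Both extremes occur, up to the values of the constants.

The first statement is the main contribution. It is familiar that a problem solvable in a small random subspace can be learned. We prove that a problem *must* be solvable in a small random subspace if even a subexponential fraction of its interpolators have vanishing error.

Section 2 defines $\delta$, and Section 3 states the bounds. Section 4 gives applications, and Section 5 shows that the bounds are attained. Section 6 discusses what remains open. Proofs of the theorems are in the appendix.

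## 2 The Dimension of a Training Set

### 2.1 Notation and Setup

Let $\phi$ be any measurable feature map into $\mathbb R^N$, and consider the classifiers $x\mapsto\operatorname{sign}(w^\top\phi(x))$. Random features are covered by conditioning on $\phi$. A labeled example enters only through the signed vector $a=y\phi(x)$. We therefore write the training set as a list $S_n=(a_1,\dots,a_n)$ of i.i.d. copies of $a$. The test error is $\mathcal E(w)=\Pr(w^\top a<0)$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $g\sim\gamma$. For a finite list $S$, the version space and its volume are

$$
\mathsf{VS}(S)=\{w: w^\top a\ge0\text{ for all }a\in S\},\qquad Z(S)=\gamma(\mathsf{VS}(S)).
$$

Since $\mathsf{VS}(S)$ is a cone, using $\gamma$ is equivalent to using the uniform measure on the sphere. We say that the model *interpolates* $S$ if $Z(S)>0$. For nonzero vectors this means strict separability. As in [TKM21], set

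$$
R_n(\varepsilon)=\frac{\gamma(\{\mathcal E\le\varepsilon\}\cap\mathsf{VS}(S_n))}{Z(S_n)},
$$

and let $\overline{\mathcal E}_n$ be the mean of this distribution.

**Definition 1.** If $Z(S)>0$, the *dimension* of $S$ is

$$
\delta(S)=\mathbb E_g\operatorname{dist}\big(g,\mathsf{VS}(S)\big)^2 .
$$

This is the statistical dimension of the cone generated by $S$. If $Z(S)=0$, we put $\delta(S)=|S|$. If $Z(S_n)=0$, we also put $R_n\equiv0$ and $\overline{\mathcal E}_n=1$. In all cases $0\le\delta(S)\le|S|$, and adding vectors cannot decrease $\delta$. One can estimate $\delta(S_n)$ without test data by solving a convex quadratic program for each draw of $g$.

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

### 2.2 Interpolating with Random Projections

Let $G$ be a $k\times N$ matrix of independent standard Gaussians, independent of the data. The *compressed model* is the linear model on the $k$ features $G\phi(x)$. The following is a restatement of the phase transition of Amelunxen, Lotz, McCoy and Tropp [ALMT14].

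**Lemma 1.** *Fix $S_n$ with $Z(S_n)>0$. Let $p\in(0,1)$ and $s=\sqrt{8n\log(4/p)}$. The probability that the compressed model interpolates is at least $1-p$ if $k\ge\delta(S_n)+s$, and at most $p$ if $k\le\delta(S_n)-s$.*

## 3 Bounding the Distribution of Test Errors for Arbitrary Data

Our main result places no condition on the distribution, the features, or the relation between $n$ and $N$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\kappa\in(0,1]$ and $\varepsilon=e^{-C/\kappa}$. For every distribution, every feature map and every $n$,*

$$
\Pr\Big(\delta(S_n)\ge\kappa n\ \text{ and }\ R_n(\varepsilon)\ge e^{-\varepsilon n}\Big)\le3e^{-\varepsilon n}.
$$

The proof starts from a second sample, as in the symmetrization argument of [VC71]. If good interpolators were not exponentially rare, then $n$ further examples would have a non-negligible chance of barely reducing the volume of the version space. The next theorem rules this out. It concerns an arbitrary fixed list of vectors, which may contain repetitions.

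**Theorem 2.** *There is a universal constant $C$ with the following property. Let $U$ be a list of $M$ vectors with $Z(U)>0$ and $\delta(U)\ge\kappa M$, where $\kappa\in(0,1]$. Form $T$ by keeping each vector independently with probability $1/2$. Then, with $\varepsilon=e^{-C/\kappa}$,*

$$
\Pr\Big(Z(T)\ge e^{\varepsilon M}Z(U)\Big)\ge1-e^{-\varepsilon M}.
$$

The number of constraints matters here. When a polytope has exponentially many facets, dropping one typically changes its volume very little [RSW01]. The difficulty in our setting is that the surviving constraints might jointly replace a deleted one, although none of them resembles it.

To handle this, we first find a number proportional to $M$ of quantitatively independent constraints that a random interpolator has a fair chance of nearly violating. A constant fraction of these are deleted together with all their near-copies. We then perturb the interpolator across those constraints, but only when it is already within distance $t$ of them. The perturbation gains entropy of order $tM$. It is sparse and has random signs, so the surviving constraints cost only order $t^{3/2}\log(1/t)M$. For small $t$ the gain is larger.

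A leave-one-out argument gives a bound in the opposite direction.

**Theorem 3.** *For every distribution, every feature map and every $n\ge1$,*

$$
\mathbb E\,\overline{\mathcal E}_n\le264\,\frac{\mathbb E\,\delta(S_n)}{n}.
$$

Together, Theorems 1 and 3 characterize abundance.

**Corollary 1.** *Consider any sequence of problems in which the distribution, $\phi$ and $N$ may depend on $n$. The following are equivalent.*

- **(a)** *$R_n(\varepsilon)\to1$ in probability for every $\varepsilon>0$.*
- **(b)** *$n^{-1}\log R_n(\varepsilon)\to0$ in probability for every $\varepsilon>0$.*
- **(c)** *$\delta(S_n)/n\to0$ in probability.*
- **(d)** *For some $k=o(n)$, the compressed model interpolates with probability tending to one.*

*For any $k$ as in (d), the largest test error among the interpolators of the compressed model tends to zero in probability.*

The equivalence of (a) and (b) excludes intermediate behavior. If, at every fixed error level, a subexponential fraction of interpolators achieve that level, then almost all do. The last statement limits the advantage of typical-case analysis over uniform convergence. Whenever typical interpolators have vanishing error, there is a random submodel, chosen without seeing the sample, that fits the data and in which *every* interpolator has vanishing error.

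## 4 Applications

In the first two observations the features have unit norm, and $A$ is the matrix with rows $a_i^\top$.

**Observation 1: A bounded Gram matrix rules out abundance.** For any $w\in\mathsf{VS}(S_n)$ we have $\|A(g-w)\|^2\ge\sum_i\min(a_i^\top g,0)^2$. Taking expectations gives

$$
\delta(S_n)\ge\frac{n}{2\|AA^\top\|}.
$$

The operator norm of $AA^\top$ does not depend on the labels. If it is at most a constant $K$ with high probability, Theorem 1 shows that almost all interpolators have error above $e^{-2CK}$, however easy the labels are to predict.

For example, take $x\mid y\sim\mathcal N(ye_1,I-e_1e_1^\top)$ and $\phi(x)=x/\|x\|$, with $n/N\to\alpha\in(0,1)$. The Bayes error is zero, so the lower bound of [TKM21] gives no information. The Gram matrix has bounded norm with high probability, so the typical error stays away from zero.

**Observation 2: Equicorrelated data have logarithmic dimension.** Suppose a unit vector $w_0$ satisfies $a_i^\top w_0\ge\mu>0$ for all $i$. Then $g+\mu^{-1}\max_i|a_i^\top g|\,w_0$ lies in the version space, so $\delta(S_n)\le C\mu^{-2}\log(2n)$.

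In the solvable model of [TKM21], $a_i^\top a_j=\rho>0$ for $i\ne j$, and $w_0\propto\sum_ia_i$ has margin at least $\sqrt\rho$. These data therefore have dimension $O(\rho^{-1}\log n)$, although they have rank $n$ when $\rho<1$.

**Observation 3: Abundance survives well-conditioned changes of the base measure.** Replacing $\gamma$ by $\mathcal N(0,BB^\top)$ amounts to replacing the version space $V$ by $B^{-1}V$. We have

$$
\mathbb E\operatorname{dist}(g,B^{-1}V)^2\le\|B^{-1}\|^2\,\mathbb E\operatorname{dist}(Bg,V)^2\le\|B^{-1}\|^2\|B\|^2\,\mathbb E\operatorname{dist}(g,V)^2 .
$$

The last step is Jensen's inequality, because $\|B\|g$ is distributed as $Bg$ plus an independent centered Gaussian. Bounds of this type appear in [ALW20]. By Corollary 1, property (a) is unchanged when $B$ has bounded condition number. This holds even though the two base measures may be asymptotically singular.

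## 5 Attaining the Bounds in a Simple Model

We call $\varepsilon^*$ a *critical value* if $R_n(\varepsilon)\to\mathbf 1(\varepsilon>\varepsilon^*)$ in probability for every $\varepsilon\ne\varepsilon^*$. If a critical value exists and $\delta(S_n)/n\to\kappa>0$ in probability, Theorems 1 and 3 give

$$
e^{-C/\kappa}\le\varepsilon^*\le264\,\kappa .
$$

The interval is wide for small $\kappa$. Our last result shows that only its constants can be improved.

**Theorem 4.** *Let $\alpha\in(0,1)$, $\kappa\in(0,1/16]$ and $\varepsilon^*\in[e^{-1/(4\kappa)},\kappa/2]$. There is a sequence of linearly separable distributions with densities on $\mathbb R^N$, where $N=\lceil n/\alpha\rceil$ and $\phi(x)=x$, for which $\delta(S_n)/n\to\kappa$ in probability and $\varepsilon^*$ is a critical value.*

In these examples the data form about $2\kappa n$ or more tight, mutually orthogonal clusters. A random interpolator errs on half of the clusters that the sample missed. Missing a cluster is exponentially unlikely in its expected sample count, and this produces the exponential rate in Theorem 1.

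## 6 Discussion and Conclusion

For linear classifiers on any features, interpolators with vanishing error are abundant precisely when the training set has dimension $o(n)$. Neither the number of parameters nor the Bayes error appears in this criterion. Three questions remain.

**Constants and moderate errors.** Our constants are far too large to predict the errors of a few percent measured in [TKM21], and our results do not conflict with those measurements. Theorem 1 is informative when $n$ is large compared with $e^{C/\kappa}$. We do not know the best constant in the exponent.

**Concentration.** We locate the bulk of the distribution of test errors without assuming that it concentrates. The results constrain the critical value conjectured in [TKM21], but they do not prove that it exists.

**Trained features.** Our proofs use convexity of the version space. The dimension of a random subspace needed to fit the data also makes sense for neural networks [LFLY18, LFBG22]. It would be interesting to know whether it controls their typical error.

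## References

[ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

[ALW20] D. Amelunxen, M. Lotz, J. Walvin. Effective condition number bounds for convex regularization. *IEEE Transactions on Information Theory*, 2020.

[BHN+24] G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. arXiv:2402.06323, 2024.

[CE26] A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[HKS94] D. Haussler, M. Kearns, R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

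[LFBG22] B. W. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. *ICLR*, 2022.

[LFLY18] C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.

[LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[McA99] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

[RSW01] S. Reisner, C. Schütt, E. Werner. Dropping a vertex or a facet from a convex polytope. *Forum Mathematicum*, 2001.

[SST92] H. S. Seung, H. Sompolinsky, N. Tishby. Statistical mechanics of learning from examples. *Physical Review A*, 1992.

[TKM21] R. Theisen, J. M. Klusowski, M. W. Mahoney. Good classifiers are abundant in the interpolating regime. *AISTATS*, 2021. arXiv:2006.12625.

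[VC71] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

## A Technical Results

We use two standard facts about log-concavity.

- **(F1)** Marginals of log-concave functions are log-concave [Pré73].
- **(F2)** A log-concave density on $\mathbb R$ with variance one is at most $1$. A log-concave density on $\mathbb R^2$ with covariance matrix $\Gamma$ is at most $C/\sqrt{\det\Gamma}$ [LV07, Lemma 5.5 and Theorem 5.14].

We write $h$ for differential entropy and $H$ for Shannon entropy. For a random vector $Y$ in $\mathbb R^N$ with finite entropy and second moment, put

$$
\mathcal F(Y)=-\mathrm{KL}(Y\,\|\,\gamma)=h(Y)-\tfrac12\mathbb E\|Y\|^2-\tfrac N2\log(2\pi).
$$

If $X$ has law $\gamma$ conditioned on $\mathsf{VS}(S)$, then $\mathcal F(X)=\log Z(S)$.

### A.1 Three lemmas on version spaces

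In this subsection, $S=(a_i)$ is a list of nonzero vectors with $Z(S)>0$, and $V=\mathsf{VS}(S)$. Let $m$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $V$.

**Lemma 2.** *We have $\Sigma\preceq I$, $\|m\|^2=\operatorname{tr}(I-\Sigma)$, and $\delta(S)/12\le\|m\|^2\le12\,\delta(S)$.*

*Proof.* Let $m(y)$ and $\Sigma(y)$ be the mean and covariance of $\mathcal N(y,I)$ conditioned on $V$. Define $\zeta(y)=-\log\gamma(V-y)$. Differentiating gives

$$
\nabla\zeta(y)=y-m(y),\qquad\nabla^2\zeta(y)=I-\Sigma(y).
$$

By (F1), $\zeta$ is convex. Hence $0\preceq\nabla^2\zeta\preceq I$, and in particular $\Sigma\preceq I$.

Because $V$ is a cone, $\int_Vs^Ne^{-\|sw-y\|^2/2}\,dw$ does not depend on $s>0$. Differentiating at $s=1$ gives $N=\operatorname{tr}\Sigma(y)+m(y)^\top(m(y)-y)$. At $y=0$ this is the trace identity. In general it reads

$$
\operatorname{tr}\nabla^2\zeta(y)=\|\nabla\zeta(y)\|^2-y^\top\nabla\zeta(y).
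$$

Let $Q=\nabla\zeta(g)$ and $L^2=\mathbb E\|Q\|^2$. Gaussian integration by parts gives $\mathbb E\,g^\top Q=\mathbb E\operatorname{tr}\nabla^2\zeta(g)$, and therefore

$$
\mathbb E\,g^\top Q=L^2/2. \tag{1}
$$

We first compare $L$ with $\|m\|$. We have $Q+m=Kg$, where $K=\int_0^1\nabla^2\zeta(sg)\,ds$ satisfies $0\preceq K\preceq I$. Thus $\|Q+m\|^2\le g^\top(Q+m)$, and (1) gives $\mathbb E\|Q+m\|^2\le L^2/2$. By the triangle inequality,

$$
(1-1/\sqrt2)L\le\|m\|\le(1+1/\sqrt2)L .
$$

We next compare $L$ with $\delta(S)$. Since $g-Q=m(g)\in V$, we have $\delta(S)\le L^2$. For $v\in V$, the inclusion $V+v\subseteq V$ shows that $\zeta$ is nonincreasing in the direction $v$, so $v^\top Q\le0$. Take $v$ to be the point of $V$ nearest to $g$. Then (1) gives

$$
L^2/2\le\mathbb E(g-v)^\top Q\le\sqrt{\delta(S)}\,L .
$$

Hence $\sqrt{\delta(S)}\le L\le2\sqrt{\delta(S)}$. The lemma follows because $(2+\sqrt2)^2<12$. ∎

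**Lemma 3.** *There are multipliers $\lambda_i\ge0$ with $\sum_i\lambda_ia_i=m$ such that, for all real numbers $b_i$,*

$$
\gamma\big(\{w:a_i^\top w\ge-b_i\text{ for all }i\}\big)\le Z(S)\exp\Big(\sum_i\lambda_ib_i\Big). \tag{2}
$$

*Proof.* The logarithm of the left side is concave in $b$ by (F1), and is nondecreasing in each coordinate. It is finite near $0$, because an interior point of $V$ satisfies every constraint strictly. Any supergradient $\lambda$ at $0$ is therefore nonnegative and satisfies (2).

Taking $b_i=a_i^\top y$ gives $-\zeta(y)\le-\zeta(0)+y^\top\sum_i\lambda_ia_i$ for all $y$. Hence $\sum_i\lambda_ia_i=-\nabla\zeta(0)=m$. ∎

The next lemma bounds $Z(S)$ from below using a random vector that occasionally violates the constraints.

**Lemma 4.** *Let $b_i\ge0$ and $\beta\in(0,1]$. Suppose that $\sum_{k\ge0}\Pr(a_i^\top Y<-b_i-k)\le\beta$ for every $i$. Then*

$$
\mathcal F(Y)\le\log Z(S)+\sum_i\lambda_i(b_i+\beta)+|S|\,\beta\log(6/\beta).
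$$

*Proof.* Let $B_i(w)$ be the least integer $k\ge0$ with $a_i^\top w\ge-b_i-k$. The hypothesis says that $\mathbb EB_i(Y)\le\beta$. Define a probability mass function on vectors of nonnegative integers, and a function on $\mathbb R^N$, by

$$
\pi(k)=\prod_i\frac{\beta^{k_i}}{(1+\beta)^{k_i+1}},\qquad f(w)=\log\pi(B(w))-\lambda^\top(b+B(w)).
$$

By (2), $\gamma(B=k)\le Z(S)e^{\lambda^\top(b+k)}$. Summing over $k$ gives $\int e^f\,d\gamma\le Z(S)$.

The Gibbs variational inequality $\mathbb Ef(Y)+\mathcal F(Y)\le\log\int e^f\,d\gamma$ now yields

$$
\mathcal F(Y)\le\log Z(S)+\sum_i\lambda_i(b_i+\beta)+|S|\big[\log(1+\beta)+\beta\log(1+1/\beta)\big].
$$

The bracket is at most $\beta\log(2e/\beta)\le\beta\log(6/\beta)$. ∎

### A.2 Proof of Theorem 2

Zero vectors impose no constraint, so we ignore them and keep $M$ as an upper bound on the number of constraints. Restricting to the span of $U$ changes neither $\delta(U)$ nor any $Z(T)$. We may thus assume $N\le M$.

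Let $X$ have law $\gamma$ conditioned on $\mathsf{VS}(U)$, with mean $m$ and covariance $\Sigma\succ0$. Rescale each $a_i$ so that $u_i=\Sigma^{1/2}a_i$ is a unit vector. Then $X_i=a_i^\top X$ is nonnegative and log-concave, with variance one. By (F2),

$$
\Pr(X_i\le s)\le s\quad(s\ge0),\qquad\text{and hence}\qquad a_i^\top m\ge1/2. \tag{3}
$$

For any sublist $T$ of $U$, let $\lambda^T$ be its multipliers from Lemma 3 and $m_T$ its mean. Lemma 2 gives $\|m\|^2,\|m_T\|^2\le N$. Therefore

$$
\sum_{i\in T}\lambda_i^T\le2\sum_{i\in T}\lambda_i^T\,a_i^\top m=2\,m_T^\top m\le2M. \tag{4}
$$

Write $\lambda=\lambda^U$. Set $\tau=c_1\kappa^2$ and $\eta=\tau^2$, where $c_1$ is a small universal constant.

We build an ordered set $J$ of indices greedily. As long as possible, append an index $j$ such that $\lambda_j\ge\eta$ and $u_j$ is at distance at least $\eta$ from the span of the vectors already chosen.

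**Lemma 5.** *If $c_1$ is small enough, then $|J|\ge\kappa M/24$.*

*Proof.* Let $P$ be the orthogonal projection onto $\{u_j:j\in J\}^\perp$. Put

$$
W=\Sigma^{-1/2}(X-m),\qquad Y=X+\tau\Sigma^{1/2}PW .
$$

Then $h(Y)-h(X)=\log(1+\tau)\operatorname{tr}P$ and $\mathbb E\|Y\|^2-\mathbb E\|X\|^2=(2\tau+\tau^2)\operatorname{tr}(P\Sigma)$. Using $\log(1+\tau)\ge\tau-\tau^2/2$ and Lemma 2, we obtain

$$
\mathcal F(Y)-\log Z(U)\ge\tau\operatorname{tr}\big(P(I-\Sigma)\big)-\tau^2M\ge\tau\big(\|m\|^2-|J|\big)-\tau^2M. \tag{5}
$$

We bound the left side from above by Lemma 4. Write $a_i^\top Y=X_i+D_i$, where $\mathbb ED_i^2=\tau^2\|Pu_i\|^2$. Since $X_i\ge0$, Chebyshev's inequality gives

$$
\sum_{k\ge1}\Pr(a_i^\top Y<-k)\le2\tau^2 .
$$

If $\lambda_i<\eta$, take $b_i=1$. If $\lambda_i\ge\eta$, take $b_i=0$. In the latter case $\|Pu_i\|<\eta$, because the greedy procedure has stopped. So by (3),

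$$
\Pr(a_i^\top Y<0)\le\Pr(X_i\le\eta)+\Pr(|D_i|>\eta)\le2\tau^2 .
$$

Lemma 4 thus applies to $U$ with $\beta=4\tau^2$, and $\sum_i\lambda_ib_i\le\tau^2M$. Combining it with (4) and (5) gives

$$
\|m\|^2-|J|\le\tau M\big(10+4\log(2/\tau^2)\big)\le C\sqrt\tau\,M\le\kappa M/24
$$

for small $c_1$. Finally, $\|m\|^2\ge\kappa M/12$ by Lemma 2. ∎

For $j\in J$, define its set of near-copies by

$$
\mathcal C_j=\big\{i:\min(\|u_i-u_j\|,\|u_i+u_j\|)<\eta/2\big\}.
$$

These sets are disjoint, since $\|u_j\pm u_l\|\ge\eta$ for distinct $j,l\in J$.

**Lemma 6.** *Let $J'\subseteq J$ have size $\theta M>0$. If the sublist $T$ contains no index of $\bigcup_{j\in J'}\mathcal C_j$, then*

$$
\log Z(T)\ge\log Z(U)+c\,\theta^4\eta^{12}M .
$$

*Proof.* **The perturbation.** Apply Gram–Schmidt to $(u_j)_{j\in J'}$, in the order inherited from $J$. This gives orthonormal vectors $e_j$ with $u_j^\top e_j\ge\eta$. Put $v_j=\Sigma^{1/2}e_j/(u_j^\top e_j)$. For $j,l\in J'$ and every index $i$,

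$$
a_j^\top v_j=1,\qquad a_j^\top v_l=0\ \text{ if $l$ comes after $j$},\qquad\|v_j\|\le\eta^{-1},\qquad\sum_{j\in J'}(a_i^\top v_j)^2\le\eta^{-2}. \tag{6}
$$

Let $z\in(0,1)$ be chosen below, and set $t=\eta z$ and $q=\eta/30$. Given $X$, draw independent variables $\xi_j$, $j\in J'$, as follows.

- If $X_j\ge t$, then $\xi_j=0$.
- If $X_j<t$, then $\xi_j$ equals $t$ or $-t$ with probability $q$ each, and equals $0$ otherwise.

Define

$$
Y=X+\sum_{j\in J'}\xi_jv_j .
$$

Let $p_j=\Pr(X_j<t)$. Taking $b_j=-t$ and all other $b_i=0$ in (2) gives $1-p_j\le e^{-\eta t}$. With (3), this yields

$$
\eta t/2\le p_j\le t. \tag{7}
$$

**The gain in entropy.** Conditionally on $\xi$, the vector $Y$ is a translate of $X$, so $h(Y\mid\xi)=h(X\mid\xi)$. By symmetry of mutual information,

$$
h(Y)-h(X)=H(\xi\mid X)-H(\xi\mid Y).
$$

Conditional independence gives $H(\xi\mid X)\ge\sum_j2p_jq\log(1/q)$.

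By (6), $X_j+\xi_j$ is determined by $Y$ and the variables $\xi_l$ that precede $\xi_j$. The chain rule therefore gives

$$
H(\xi\mid Y)\le\sum_jH(\xi_j\mid X_j+\xi_j).
$$

If $X_j+\xi_j<0$, then $\xi_j=-t$. If $X_j+\xi_j\in[0,t)\cup[2t,\infty)$, then $\xi_j=0$. The remaining event, $X_j+\xi_j\in[t,2t)$, has probability at most $\Pr(X_j<2t)\le2t$. On this event $\xi_j\in\{0,t\}$, and the value $t$ has total probability $p_jq$. A Bernoulli variable with mean $s$ has entropy at most $s\log(e/s)$, so

$$
H(\xi_j\mid X_j+\xi_j)\le p_jq\log\frac{2et}{p_jq}.
$$

By (7), $p_j/(2etq)\ge30/(4e)>e$. Consequently,

$$
h(Y)-h(X)\ge\sum_{j\in J'}p_jq\log\frac{p_j}{2etq}\ge\sum_{j\in J'}p_jq\ge\frac{\theta\eta^3z}{60}M .
$$

Given $X$, the $\xi_j$ are independent and centered. Also $\mathbb E\xi_j^2\le t^3$. Hence $\mathbb E\|Y\|^2-\mathbb E\|X\|^2\le Mt^3/\eta^2\le Mz^3$, and

$$
\mathcal F(Y)\ge\log Z(U)+M\Big(\frac{\theta\eta^3z}{60}-z^3\Big). \tag{8}
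$$

**The cost of the surviving constraints.** Fix $i\in T$ and write $a_i^\top Y=X_i+D_i$. Then

$$
\mathbb E[D_i^2\mid X]\le t^2\sum_{j\in J'}(a_i^\top v_j)^2\,\mathbf 1(X_j<t). \tag{9}
$$

In particular, $\mathbb ED_i^2\le z^3$ by (6) and (7). It follows that $\sum_{k\ge1}\Pr(a_i^\top Y<-k)\le2z^3$.

It remains to bound the term $k=0$. For $j\in J'$ we have $i\notin\mathcal C_j$, so the covariance matrix of $(X_i,X_j)$ has determinant

$$
1-(u_i^\top u_j)^2\ge1-|u_i^\top u_j|\ge\eta^2/8 .
$$

By (F1) and (F2), the joint density of $(X_i,X_j)$ is at most $C/\eta$. Thus, for any $s>0$,

$$
\mathbb E\big[X_i^{-2}\,\mathbf 1(X_i>s,\ X_j<t)\big]\le\frac{Ct}{\eta s}.
$$

Apply Chebyshev's inequality conditionally on $X$, and use (3), (6) and (9):

$$
\Pr(a_i^\top Y<0)\le s+\mathbb E\big[D_i^2X_i^{-2}\,\mathbf 1(X_i>s)\big]\le s+\frac{Ct^3}{\eta^3s}=s+\frac{Cz^3}{s}.
$$

Choose $s=z^{3/2}$. When $z$ is below a universal constant, Lemma 4 applies to $T$ with $b=0$ and $\beta=Cz^{3/2}\le1$. Together with (4), it gives

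$$
\mathcal F(Y)\le\log Z(T)+M\beta\big(2+\log(6/\beta)\big)\le\log Z(T)+CMz^{4/3}. \tag{10}
$$

**Conclusion.** By (8) and (10),

$$
\log\frac{Z(T)}{Z(U)}\ge Mz\Big(\frac{\theta\eta^3}{60}-Cz^{1/3}\Big).
$$

Taking $z=c_2(\theta\eta^3)^3$, with a sufficiently small universal $c_2$, proves the lemma. ∎

*Proof of Theorem 2.* The sets $\mathcal C_j$ are disjoint, so at least half of them have size at most $2M/|J|$. By Lemma 5, at least $\kappa M/48$ of them have size at most $48/\kappa$.

The random sublist $T$ misses each of these sets with probability at least $2^{-48/\kappa}$, and these events are independent. Put $\theta_0=\kappa\,2^{-48/\kappa}/96$. The expected number of missed sets is at least $2\theta_0M$. By the Chernoff bound, at least $\theta_0M$ are missed with probability at least $1-e^{-\theta_0M/4}$.

On this event, Lemma 6 gives $\log(Z(T)/Z(U))\ge c\,\theta_0^4\eta^{12}M$. Since $\eta=c_1^2\kappa^4$, both $\theta_0/4$ and $c\,\theta_0^4\eta^{12}$ are at least $e^{-C/\kappa}$ for a suitable $C$. ∎

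### A.3 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Extend $S_n$ to an i.i.d. sample $U$ of size $M=2n$. Let $\varepsilon_0\le1$ be the constant that Theorem 2 provides for the parameter $\kappa/2$. It suffices to prove the claim for every $\varepsilon\le\varepsilon_0/2$.

Let $\mathcal A$ be the event in Theorem 1, and define

$$
\mathcal B=\big\{Z(U)>0,\ \ \delta(U)\ge\kappa n,\ \ Z(S_n)<e^{2\varepsilon_0n}Z(U)\big\}.
$$

Fix $U$ satisfying the first two conditions. Let $f(k)$ be the probability that a uniformly random sublist $T$ of size $k$ has $Z(T)<e^{2\varepsilon_0n}Z(U)$. Adding constraints decreases $Z$, so $f$ is nondecreasing. The random sublist in Theorem 2 has size at least $n$ with probability at least $1/2$. Hence $f(n)\le2e^{-2\varepsilon_0n}$. By exchangeability,

$$
\Pr(\mathcal B)\le2e^{-2\varepsilon_0n}.
$$

On $\mathcal A$ we have $Z(S_n)>0$. Fubini's theorem and $\varepsilon\le1/2$ give

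$$
\mathbb E\Big[\frac{Z(U)}{Z(S_n)}\,\Big|\,S_n\Big]=\frac1{Z(S_n)}\int_{\mathsf{VS}(S_n)}(1-\mathcal E)^n\,d\gamma\ge R_n(\varepsilon)(1-\varepsilon)^n\ge e^{-3\varepsilon n}.
$$

On $\mathcal A$ we also have $\delta(U)\ge\delta(S_n)\ge\kappa n$. Therefore $Z(U)/Z(S_n)\le\mathbf 1_{\mathcal B}+e^{-2\varepsilon_0n}$ on $\mathcal A$. Taking expectations over $\mathcal A$, we find

$$
e^{-3\varepsilon n}\Pr(\mathcal A)\le3e^{-2\varepsilon_0n}\le3e^{-4\varepsilon n}.\qquad∎
$$

*Proof of Theorem 3.* Use the convention $0/0=0$, and put $p_i=1-Z(S_n)/Z(S_n\setminus i)$. We claim that

$$
\sum_{i=1}^np_i\le132\,\delta(S_n). \tag{11}
$$

This is immediate if $Z(S_n)=0$. Otherwise, zero vectors have $p_i=0$ and may be ignored. Let $m$ and $\lambda$ be as in Lemma 3, and fix $i$ with $p_i>0$.

Let $f$ be the density of $a_i^\top w$ under $\gamma$ restricted to $\mathsf{VS}(S_n\setminus i)$, divided by $Z(S_n)$. Then $f$ is log-concave, and

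$$
\int_0^\infty f=1,\qquad s:=\int_0^\infty yf(y)\,dy=a_i^\top m,\qquad p_i\le\int_{-\infty}^0f .
$$

Since $p_i>0$, the origin is interior to the support of $f$, so $f$ is continuous there. By (2), $1+\int_{-t}^0f\le e^{\lambda_it}$ for $t>0$. Hence $f(0)\le\lambda_i$.

We show that $p_i\le11sf(0)$. If $sf(0)\ge1/(4e)$, this follows from $p_i\le1$. Suppose instead that $sf(0)<1/(4e)$. Markov's inequality gives $\int_0^{2s}f\ge1/2$, so some $y\in(0,2s]$ has $f(y)\ge1/(4s)>ef(0)$. Log-concavity then gives $f(-t)\le f(0)e^{-t/(2s)}$ for all $t>0$. Thus $p_i\le2sf(0)$.

Summing over $i$ gives $\sum_ip_i\le11\sum_i\lambda_ia_i^\top m=11\|m\|^2$. Lemma 2 now proves (11).

By exchangeability, $\mathbb E\,\overline{\mathcal E}_{n-1}=\mathbb Ep_n\le132\,\mathbb E\delta(S_n)/n$. Finally, using $(1-\mathcal E)^2\ge1-2\mathcal E$,

$$
1-\mathbb E\,\overline{\mathcal E}_n=\mathbb E\frac{Z(S_{n+1})}{Z(S_n)}\ge\mathbb E\frac{Z(S_{n+1})}{Z(S_{n-1})}\ge1-2\,\mathbb E\,\overline{\mathcal E}_{n-1}.\qquad∎
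$$

### A.4 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Let $L$ be the span of $S_n$, of dimension $d\le n$, and let $K=\mathsf{VS}(S_n)\cap L$. The row space of $G$ projects onto a uniformly random subspace $E\subseteq L$ of dimension $\min(k,d)$. Almost surely, the compressed model interpolates if and only if $E$ meets the interior of $K$ in $L$. If $k\ge d$ this always happens, and $k\ge\delta(S_n)$, so the lemma holds. Assume $k<d$.

Almost surely, $E$ meets the interior of $K$ whenever $E\cap K\ne\{0\}$. Indeed, if it does not, some supporting hyperplane of $K$ contains both $E$ and a face $F$ that meets $E$ nontrivially. Then $E\cap\operatorname{span}F\ne\{0\}$ and $E+\operatorname{span}F\ne L$. This has probability zero for each of the finitely many faces.

By Pythagoras' theorem, the statistical dimension $\mathbb E\|\Pi_Kg\|^2$ of $K$ is $d-\delta(S_n)$, where $\Pi_K$ denotes projection onto $K$. Theorem I of [ALMT14] states that $\Pr(E\cap K\ne\{0\})\ge1-p$ when $k$ and this statistical dimension sum to at least $d+\sqrt{8d\log(4/p)}$. It also states that the probability is at most $p$ when they sum to at most $d-\sqrt{8d\log(4/p)}$. The lemma follows since $d\le n$. ∎

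*Proof of Corollary 1.* Clearly (a) implies (b). Under (b), $\Pr(R_n(\varepsilon)\ge e^{-\varepsilon n})\to1$ for each fixed $\varepsilon>0$. Theorem 1 then gives $\Pr(\delta(S_n)\ge\kappa n)\to0$ for each $\kappa>0$, which is (c).

Under (c), $\mathbb E\delta(S_n)/n\to0$ because $\delta(S_n)\le n$. Theorem 3 and the bound $1-R_n(\varepsilon)\le\overline{\mathcal E}_n/\varepsilon$, valid for $\varepsilon\le1$, give (a).

Lemma 1 shows that (c) implies (d), with $k=\lceil\sqrt{n\,\mathbb E\delta(S_n)}+n^{2/3}\rceil$. Conversely, suppose (d) holds. Then $Z(S_n)>0$ with probability tending to one, and the second part of Lemma 1 gives (c).

For the last statement, condition on $G$. The compressed examples are i.i.d., and homogeneous halfspaces in $\mathbb R^k$ have VC dimension at most $k=o(n)$. By [VC71], the largest difference between training and test error over this class tends to zero in probability. ∎

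### A.5 Proof of Theorem 4

The function $\nu\mapsto\kappa\nu/(e^\nu-1)$ exceeds $\kappa/2$ at $\nu=1$, and is at most $e^{-1/(4\kappa)}$ at $\nu=1/(4\kappa)$. Choose $\nu\in[1,1/(4\kappa)]$ at which it equals $\varepsilon^*$. Put

$$
\beta=\frac{2\kappa\nu}{1-e^{-\nu}}<1,\qquad k=\lfloor\beta n/\nu\rfloor .
$$

For large $n$ we have $1\le k<N$. Let $e_1,\dots,e_N$ now denote the standard basis. With probability $\beta$, let $a$ be uniform on $\{e_1,\dots,e_k\}$, and otherwise let $a=e_{k+1}$. Take an independent uniform sign $y$ and set $x=ya$. The all-ones vector separates this distribution.

Let $k_0$ count the vectors among $e_1,\dots,e_k$ that do not occur in $S_n$. Then $\mathbb Ek_0/k=(1-\beta/k)^n\to e^{-\nu}$. Changing one example changes $k_0$ by at most one, so $k_0/k\to e^{-\nu}$ in probability. Also, $e_{k+1}$ occurs in $S_n$ with probability tending to one.

On that event, the version space requires exactly $k-k_0+1$ coordinates to be nonnegative. Hence

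$$
\frac{\delta(S_n)}n=\frac{k-k_0+1}{2n}\to\frac{\beta(1-e^{-\nu})}{2\nu}=\kappa .
$$

The other coordinates of a random interpolator have independent uniform signs. Its test error is therefore $\beta/k$ times a $\mathrm{Binomial}(k_0,1/2)$ variable. This converges in probability to $\beta e^{-\nu}/2=\varepsilon^*$.

To obtain densities, add to $a$ an independent vector uniform on a ball of radius $\sigma$. For small $\sigma$, the all-ones vector still separates the data. Fix $n$ and let $\sigma\to0$.

For every $w$ with no zero coordinate, both $\mathcal E(w)$ and membership of $w$ in the version space eventually agree with the unperturbed model. So the law of the test error converges to the unperturbed law. The version spaces also converge as closed sets, since strictly feasible points are dense in the limit. Thus $\operatorname{dist}(g,\mathsf{VS}(S_n))$ converges for every $g$, and $\delta(S_n)$ converges by dominated convergence. Choosing $\sigma=\sigma_n$ small enough preserves both limits. ∎
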